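\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the $T^{2/3}$ Regret Lower Bound\\
in Multi-agent Multi-armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial Multi-agent Multi-armed Bandit, $M$ clients on a graph observe
local rewards and compete over $T$ steps with the arm that is best for the
whole network. The main theorem of Xu and Klabjan states that regret
$\Omega(T^{2/3})$ is unavoidable when $M=\Omega(T^{1/3})$ and two quarters of
the clients are at distance $\Omega(M)$. We give a self-contained proof that
consists of a greedy choice of signs and one telescoping sum. It needs no
reduction to delayed feedback, no information theory and no Khintchine
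inequality. Regret is measured per client, as in the result from which the
original proof is derived. This matters: we show that the bound is false for
the signed average of the regrets of all clients. The companion statement for
$M=T^{2/15}$ has contradictory hypotheses, and its conclusion fails for every
fixed number of arms.
\end{abstract}

\section{Introduction}

In Multi-armed Bandit (MAB), a player pulls one of $K$ arms at each of $T$
steps and is compared with the best fixed arm. The shortfall is the regret. In
multi-agent MAB, the players are $M$ clients on a graph. Each sees only its own
rewards and the messages of its neighbors, while the value of an arm is its
average reward over the network. If an adversary sets the rewards, news from
distant clients can be out of date on arrival, and a lower bound should
quantify what this costs.

\citet{yi2023doubly} introduce this adversarial problem. They place all nonzero
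losses in one cluster and reduce the task of a cluster at distance $d$ to
learning with delayed feedback, which gives a lower bound of order
$\sqrt{dT\log K}$. \citet{xu2023regret} import that argument to obtain their
main result, a lower bound of order $T^{2/3}$ for $M=\Omega(T^{1/3})$ (their
Theorem~8). They also state a version for $M=T^{2/15}$, argued through relative
entropy and Pinsker's inequality (their Theorem~9). All our references to this
work concern the 2023 preprint; a later version appeared at AISTATS 2025. More
recently, \citet{qiu2026near} determine the minimax regret up to logarithmic
factors, with a lower bound adapted from \citet{yi2023doubly}.

The shortest earlier route to $\sqrt{dT}$ that we know is to toss a fair coin
for each epoch of $d$ steps, note that distant clients cannot predict the coin,
and estimate the lead of the best arm by Khintchine's inequality. Epochs with
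random signs appear in \citet{kanade2012distributed},
\citet{wan2022projection,wan2024optimal} and \citet{qiao2026batched}. On this
route, the square root comes from an anti-concentration estimate that has to be
quoted or proved separately.

We keep the two clusters and the epochs of these works, and remove the need for
that estimate. Our adversary compares the play of the distant clients with a
linear function of the current lead, and moves against the difference. The
square root then comes from the identity $(S\pm1)^2=S^2\pm2S+1$. The
ingredients have precedents in single-agent problems. The identity is the
quadratic potential of online gradient descent \citep{zinkevich2003online}, and
our inequality~\eqref{eq:key} is an elementary relative of the pathwise Davis
inequality of \citet{beiglbock2015pathwise}. \citet{harvey2023optimal} use
stopped random walks for lower bounds with two experts.
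\citet{abernethy2008optimal} use a deterministic adversary, whose orthogonal
moves require more dimensions than two arms provide.

The contributions of this paper are
\begin{itemize}
\item a short proof of the $T^{2/3}$ bound with an explicit constant, for every
$K\ge2$, even under full information and without any expansion assumption;
\item the $\sqrt T$ bound for complete graphs and the linear bound for
disconnected graphs, as special cases of the same statement;
\item two upper bounds, not used in the proof, showing that the $T^{2/3}$ bound
extends neither to fewer clients nor to the signed average regret.
\end{itemize}

Section~2 fixes the model. Section~3 proves the lower bounds in full and then
discusses their limits. Section~4 concludes, and the Appendix proves the two
upper bounds.

\section{Problem Formulation}

The clients $1,\dots,M$ are the vertices of an undirected graph $G$. As in the
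original proof, the graph is the same at all steps. There are $K\ge2$ arms. An
\emph{instance} is an array of rewards $r_i^m(t)\in[0,1]$, indexed by arm $i$,
client $m$ and step $1\le t\le T$, and fixed before play begins. The global
reward of arm $i$ is $r_i(t)=\frac1M\sum_m r_i^m(t)$.

At step $t$, client $m$ pulls an arm $a_m^t$, receives feedback, and then
exchanges arbitrary messages with its neighbors. The feedback is
$r^m_{a_m^t}(t)$ in the bandit setting and $(r_i^m(t))_{i\le K}$ in the
full-information setting. Policies may be randomized and may depend on $G$ and
$T$. A bandit policy is in particular a full-information policy, so we prove
lower bounds for the latter.

Information crosses one edge per step. Precisely, run a policy with the same
internal randomness on two instances that differ only at a set $I_0$ of
clients, and only from step $s$ on. All clients pull the same arms in both runs
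up to and including step $s$. By induction on $k\ge1$, only clients within
distance $k$ of $I_0$ can have different histories at the start of step $s+k$.
We call this property \emph{locality}.

Following \citet{yi2023doubly}, the regret of client $m$ is
\[
R_T^m=\max_i\sum_{t=1}^T r_i(t)-E\Big[\sum_{t=1}^T r_{a_m^t}(t)\Big],
\]
where the expectation is over the randomness of the policy. The regret of the
policy is $R_T=\max_m R_T^m$. For a nonempty set $I$ of clients we write
$R_T(I)=\frac1{|I|}\sum_{m\in I}R_T^m\le R_T$, and $\bar R_T$ denotes this
average over all clients.

\citet{xu2023regret} define regret only for i.i.d.\ rewards, as an average over
clients.\footnote{Their displayed definition credits a client with its local
reward, whereas their proofs credit it with the global reward, as we do. With
local credit, independent copies of EXP3 would have regret $O(\sqrt T)$ on any
graph.} The adversarial lower bound that they import, and the upper bound with
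which they compare it, both concern $R_T$. We therefore read their theorem as a
statement about $R_T$. Under adversarial rewards $R_T^m$ can be negative, and
Theorem~\ref{th:avg} shows that the same statement about $\bar R_T$ is false.

\section{Lower Bound Analyses}

All our lower bounds are cases of the following statement.

\begin{theorem}\label{th:general}
Let $I_0,I_1$ be nonempty sets of clients at distance $d\in\{0,1,\dots,\infty\}$
in $G$, and let $L=\min\{\max\{d,1\},T\}$. For every $K\ge2$ and every
full-information policy, there is an instance with rewards in $\{0,1\}$ such
that
\[
R_T(I_1)\ \ge\ \frac{|I_0|}{8M}\sqrt{LT}.
\]
Moreover, there is a single random instance on which every policy satisfies
this bound in expectation.
\end{theorem}

\begin{proof}
Let $\alpha=|I_0|/M$ and $n=\lfloor\sqrt{T/L}\rfloor\ge\frac12\sqrt{T/L}$. Split
the first $n^2L$ steps into $n^2$ epochs of length $L$. Signs
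$g_1,\dots,g_\tau\in\{-1,1\}$ with $\tau\le n^2$ define an instance as follows.
In epoch $j\le\tau$, the clients in $I_0$ have reward $(1+g_j)/2$ on arm~1 and
$(1-g_j)/2$ on every other arm. All remaining rewards are $0$. Put $S_0=0$ and
$S_j=g_1+\dots+g_j$.

Let $(1+x_j)/2$ be the expected fraction of the pulls of $I_1$ in epoch $j$
that go to arm~1. The best arm collects global reward
$\frac{\alpha L}2(\tau+|S_\tau|)$, and the clients in $I_1$ collect
$\frac{\alpha L}2\sum_{j\le\tau}(1+g_jx_j)$ on average. Hence
\begin{equation}\label{eq:regret}
R_T(I_1)=\frac{\alpha L}{2}\Big(|S_\tau|-\sum_{j=1}^\tau g_jx_j\Big).
\end{equation}

By locality, $x_j$ depends only on $g_1,\dots,g_{j-1}$. We can thus choose the
signs one after another, before play begins, so that
\begin{equation}\label{eq:greedy}
g_j\,(x_j-S_{j-1}/n)\le0 .
\end{equation}
Stop at the first $\tau$ with $|S_\tau|=n$ or $\tau=n^2$. Since
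$2g_jS_{j-1}=S_j^2-S_{j-1}^2-1$ and $|S_\tau|\le n$,
\begin{equation}\label{eq:key}
|S_\tau|-\sum_{j=1}^\tau \frac{g_jS_{j-1}}n
=|S_\tau|-\frac{S_\tau^2-\tau}{2n}
\ \ge\ \frac{|S_\tau|}2+\frac{\tau}{2n}\ \ge\ \frac n2 .
\end{equation}
Together, \eqref{eq:regret}--\eqref{eq:key} give
$R_T(I_1)\ge\alpha Ln/4\ge\alpha\sqrt{LT}/8$.

For the last claim, use independent fair signs with the same stopping rule.
Then \eqref{eq:regret} and \eqref{eq:key} hold for every outcome. The left side
of \eqref{eq:greedy}, summed over $j\le\tau$, has mean zero, because $x_j$,
$S_{j-1}$ and the event $\{j\le\tau\}$ are determined by $g_1,\dots,g_{j-1}$.
\end{proof}

\begin{remark}
An instance that is hard for all policies at once has to be random, since on a
fixed instance some constant policy has zero regret. The theorem thus covers
both orders of the quantifiers.
\end{remark}

\subsection{Connected graphs}

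The main theorem of \citet{xu2023regret} follows by substitution.

\begin{theorem}\label{th:main}
Let $c,\eta>0$ and $M\ge cT^{1/3}$. Suppose that $G$ contains two sets
$I_0,I_1$ of at least $M/4$ clients each, at distance $d\ge\eta M/8$. For every
$K\ge2$ and every policy, with bandit feedback or full information, there is an
instance such that
\[
R_T\ \ge\ R_T(I_1)\ \ge\ \frac1{32}\min\Big\{1,\sqrt{c\eta/8}\Big\}\,T^{2/3}.
\]
A single random instance gives the same bound in expectation for all policies.
\end{theorem}

\begin{proof}
In Theorem~\ref{th:general} we have $|I_0|/M\ge\frac14$ and
$L\ge\min\{1,c\eta/8\}\,T^{1/3}$.
\end{proof}

\begin{remark}
The original statement also asks that $I_0$ and $I_1$ be expanders and that
$\eta<4$; neither is needed. For $M$ divisible by $4$, the end quarters of a
path satisfy the distance hypothesis with $\eta=4$. As $|I_1|\ge M/4$, a
quarter of the bound also holds for the system-wide average
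$\frac1M\sum_m\max\{R_T^m,0\}$.
\end{remark}

\subsection{Complete and disconnected graphs}

The two extreme cases of Theorem~\ref{th:general}, epochs of length one and a
single epoch, give bounds even for $\bar R_T$.

\begin{theorem}\label{th:extreme}
In the setting of Theorem~\ref{th:general}, every policy has an instance with
$\bar R_T\ge\sqrt T/8$, and an instance with
$\bar R_T\ge |I_0||I_1|L/(8M^2)$.
\end{theorem}

\begin{proof}
For the first bound, apply Theorem~\ref{th:general} with both sets equal to the
set of all clients. For the second, apply it to the first $L$ steps and set all
later rewards to $0$. There is then only one epoch, so one arm is best at every
step and no client has negative regret. Therefore
$\bar R_T\ge\frac{|I_1|}MR_T(I_1)\ge\frac{|I_1|}M\cdot\frac{|I_0|}{8M}L$.
\end{proof}

\begin{remark}
On a complete graph, the first bound is Theorem~7 of \citet{xu2023regret}. On a
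disconnected graph, let $I_1$ be a component and $I_0$ its complement. Then
$L=T$, and the rewards are constant in time, hence i.i.d. The second bound
gives the linear regret of their Theorems~4 and~5, with no clique or
consistency assumption.
\end{remark}

\subsection{Tightness}

We finally show that neither the condition on $M$ nor the notion of regret in
Theorem~\ref{th:main} is an artifact of the proof. The first result is a simple
analogue, for unrestricted messages, of the upper bound of \citet{qiu2026near}.
It uses the interleaving device of \citet{weinberger2002delayed}.

\begin{theorem}\label{th:upper}
On every connected graph there is a bandit policy with
$R_T\le M+\sqrt{2MTK\ln K}$ on all instances.
\end{theorem}

\begin{proof}[Proof sketch]
All clients pull the same arm and learn its global reward within $M$ steps.
They take turns among $M$ copies of EXP3, so that no copy sees a delay. The
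Appendix has the full proof.
\end{proof}

\begin{remark}
For fixed $K$, regret of order $T^{2/3}$ on a connected graph therefore
requires $M=\Omega(T^{1/3})$. Theorem~9 of \citet{xu2023regret} asserts such
regret for $M=T^{2/15}$, using two arms, under the condition
$4>\eta>8\cdot8^{-2/15}$. Since $8\cdot8^{-2/15}=2^{13/5}>4$, that statement is
vacuous as printed. No other range of $\eta$ yields a nonvacuous true
statement for fixed $K$, because Theorem~\ref{th:upper} gives
$\bar R_T\le R_T=O(T^{17/30})$.
\end{remark}

\begin{theorem}\label{th:avg}
Let $K$ be fixed and $M=\Theta(T^{1/3})$. On every connected graph there is a
bandit policy with $\bar R_T\le O(T^{7/12})$ on all instances.
\end{theorem}

\begin{proof}[Proof sketch]
Each client runs exponential weights, and substitutes its own recent reward
estimates for the global ones that have not yet arrived. The errors of this
substitution sum to zero over the clients, so they affect $\bar R_T$ only at
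second order. The Appendix has the full proof.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} applies to this policy too. On its hard instance the
clients in $I_1$ have average regret $\Omega(T^{2/3})$, which is offset in
$\bar R_T$ by clients who beat every fixed arm. If $M=\Omega(T^{2/3})$, on the
other hand, Theorem~\ref{th:extreme} gives $\bar R_T=\Omega(T^{2/3})$ on the
graphs of Theorem~\ref{th:main}.
\end{remark}

\section{Conclusion}

The $T^{2/3}$ lower bound for adversarial multi-agent MAB follows from locality
and the expansion of a square. The same argument handles complete and
disconnected graphs. For a fixed number of arms, the condition
$M=\Omega(T^{1/3})$ is necessary, and at this threshold the bound fails if the
negative regret of some clients may cancel the regret of others. We have not
determined the exact order of $\bar R_T$ as a function of $M$ and $T$.

\begin{thebibliography}{99}

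\bibitem[Abernethy et~al.(2008)]{abernethy2008optimal}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games.
In \emph{COLT}, 2008.

\bibitem[Beiglb\"ock and Siorpaes(2015)]{beiglbock2015pathwise}
M.~Beiglb\"ock and P.~Siorpaes.
Pathwise versions of the Burkholder--Davis--Gundy inequality.
\emph{Bernoulli}, 21(1):360--373, 2015.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bubeck2012regret}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Harvey et~al.(2023)]{harvey2023optimal}
N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa.
Optimal anytime regret with two experts.
\emph{Mathematical Statistics and Learning}, 6:87--142, 2023.

\bibitem[Kanade et~al.(2012)]{kanade2012distributed}
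V.~Kanade, Z.~Liu, and B.~Radunovi\'c.
Distributed non-stochastic experts. arXiv:1211.3212, 2012.

\bibitem[Qiao and Wu(2026)]{qiao2026batched}
M.~Qiao and K.~Wu.
Adversarially batched online learning. arXiv:2611.17500, 2026.

\bibitem[Qiu et~al.(2026)]{qiu2026near}
H.~Qiu, M.~Zhang, and N.~Cesa-Bianchi.
Near-optimal regret for distributed adversarial bandits: A black-box approach.
arXiv:2602.06404, 2026.

\bibitem[Wan et~al.(2022)]{wan2022projection}
Y.~Wan, G.~Wang, W.-W. Tu, and L.~Zhang.
Projection-free distributed online learning with sublinear communication
complexity. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Wan et~al.(2024)]{wan2024optimal}
Y.~Wan, T.~Wei, B.~Xue, M.~Song, and L.~Zhang.
Optimal and efficient algorithms for decentralized online convex optimization.
arXiv:2402.09173, 2024.

\bibitem[Weinberger and Ordentlich(2002)]{weinberger2002delayed}
M.~J. Weinberger and E.~Ordentlich.
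On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\bibitem[Xu and Klabjan(2023)]{xu2023regret}
M.~Xu and D.~Klabjan.
Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046, 2023.
Later version: Multi-agent multi-armed bandit regret complexity and optimality,
\emph{AISTATS}, PMLR 258:1639--1647, 2025.

\bibitem[Yi and Vojnovi\'c(2023)]{yi2023doubly}
J.~Yi and M.~Vojnovi\'c.
Doubly adversarial federated bandits. arXiv:2301.09223, 2023.

\bibitem[Zinkevich(2003)]{zinkevich2003online}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proof of Results in Section 3.3}

In both policies, the clients forward everything they know. Since $G$ is
connected, whatever a client observes at step $t$ is known to all clients
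before step $t+M$.

\subsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
We use the standard guarantee for EXP3 \citep[Theorem~3.1]{bubeck2012regret}:
when tuned for $N$ rounds and $K$ arms, it has expected regret at most
$\sqrt{2NK\ln K}$ on every fixed sequence of losses in $[0,1]$. Our losses are
one minus the global rewards.

During the first $M$ steps, client~1 draws a random seed and sends it to all
clients. These steps cost at most $M$. Split the remaining steps into residue
classes modulo $M$, of sizes $T_1,\dots,T_M$. Using the common seed, every
client simulates one copy of EXP3 for each class. If all clients pull arm $i$
at step $t$, then all of them know $r_i(t)$ before that copy is next used, at
step $t+M$. By induction, the simulations agree at all clients, and each copy
plays an ordinary bandit game on the global rewards of its class. Summing over
the copies and using the Cauchy--Schwarz inequality, we get for every $m$
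\[
R_T^m\le M+\sum_{k=1}^M\sqrt{2T_kK\ln K}\le M+\sqrt{2MTK\ln K}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:avg}}

\begin{proof}
Norms are Euclidean, and $C$ denotes constants that depend only on $K$. Write
$r^m(t)$ and $r(t)$ for the local and global reward vectors. Fix $\lambda>0$
and $\gamma\in(0,1]$. Let
\[
\phi(y)=\frac1\lambda\ln\sum_{i=1}^Ke^{\lambda y_i},\qquad p(y)=\nabla\phi(y).
\]
Then $p(y)$ is a probability vector, and
$\partial_jp_i=\lambda p_i(\mathbf 1_{i=j}-p_j)$. The second and third partial
derivatives of $\phi$ are thus bounded in absolute value by $\lambda$ and
$2\lambda^2$, respectively.

\emph{The policy.} At step $t$, client $m$ explores with probability $\gamma$,
independently of everything else. If it explores, it pulls a uniformly random
arm $i$ and sets $z_t^m=\frac K\gamma r_i^m(t)e_i$, where $e_i$ is the $i$th
unit vector. Otherwise it sets $z_t^m=0$ and draws its arm from $p(Y_t^m)$,
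where
\[
z_s=\frac1M\sum_{u=1}^Mz_s^u,\qquad
W_t^m=\sum_{t-M<s<t}z_s^m,\qquad
Y_t^m=\sum_{s\le t-M}z_s+W_t^m ,
\]
and all sums over $s$ are restricted to $s\ge1$. Client $m$ knows $Y_t^m$ at
the start of step $t$.

The vectors $z_t^m$ are independent, with $Ez_t^m=r^m(t)$ and
$E\|z_t^m\|^2\le K^2/\gamma$. Splitting second moments into squared mean and
variance gives
\begin{equation}\label{eq:moments}
E\|z_t\|^2\le K+\frac{K^2}{\gamma M},\qquad
E\|W_t^m\|^2\le KM^2+\frac{K^2M}\gamma .
\end{equation}

\emph{A centralized learner.} Let $Y_t=\sum_{s<t}z_s$. By Taylor's theorem,
\[
\phi(Y_{t+1})\le\phi(Y_t)+\langle p(Y_t),z_t\rangle+C\lambda\|z_t\|^2 .
\]
Sum over $t$ and take expectations. We have $\phi(0)=\lambda^{-1}\ln K$ and
$\phi(y)\ge y_i$ for every $i$, and $z_t$ is independent of $Y_t$. With
\eqref{eq:moments}, this yields
\begin{equation}\label{eq:central}
\max_i\sum_{t=1}^Tr_i(t)-\sum_{t=1}^TE\langle p(Y_t),r(t)\rangle
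\le C\Big(\frac1\lambda+\lambda T+\frac{\lambda T}{\gamma M}\Big).
\end{equation}

\emph{Averaging over clients.} We have $Y_t=\frac1M\sum_mY_t^m$. When we expand
each $p(Y_t^m)$ around $Y_t$ and average over $m$, the linear terms therefore
cancel, and
\begin{equation}\label{eq:cancel}
\Big\|\frac1M\sum_mp(Y_t^m)-p(Y_t)\Big\|
\le\frac{C\lambda^2}M\sum_m\|Y_t^m-Y_t\|^2
\le\frac{C\lambda^2}M\sum_m\|W_t^m\|^2 .
\end{equation}
The last inequality holds because $Y_t^m-Y_t=W_t^m-\frac1M\sum_uW_t^u$.

The expected global reward of client $m$ at step $t$ is at least
$E\langle p(Y_t^m),r(t)\rangle-\gamma$. Combining this with
\eqref{eq:moments}--\eqref{eq:cancel} and $\|r(t)\|\le\sqrt K$, we obtain
\[
\bar R_T\le C\Big(\frac1\lambda+\lambda T+\frac{\lambda T}{\gamma M}
+\lambda^2TM^2+\frac{\lambda^2TM}\gamma+\gamma T\Big).
\]
Take $\lambda=T^{-7/12}$ and $\gamma=T^{-5/12}$. For $M=\Theta(T^{1/3})$, the
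second and third terms have orders $T^{5/12}$ and $T^{1/2}$, and the other four
have order $T^{7/12}$.
\end{proof}

\end{document}
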